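# Quantum Multiple Access Wiretap Channel: A One-Shot Duality for Random Codes with Any Number of Senders

Claude

*Autonomous unpublished manuscript*

***Abstract—*** We study random wiretap codes for one use of a classical-quantum multiple access wiretap channel with $k$ senders, each having at least two messages. Every nonempty set of senders defines a dual point-to-point wiretap channel, in which these senders are merged and the other inputs are revealed to the legitimate receiver. We prove that the expected optimal decoding error is at least a constant times the largest dual error, and at most a constant times the sum of the dual errors. The same holds for the leakage, measured by squared Bures distance or by relative entropy from the eavesdropper's mean state. The constants are absolute. In particular, they do not depend on $k$. This gives a one-shot achievable secrecy rate region that needs neither a simultaneous hypothesis test nor simultaneous smoothing. We also show that averaging over codebooks matters: for some fixed pure-state codebooks, the union bound over error patterns fails by a factor exponential in $k$.

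***Keywords—*** *Quantum Channel; Multiple Access Channel; Wiretap Channel; Simultaneous Decoding; Soft Covering*

## I. INTRODUCTION

Winter determined the capacity region of the classical-quantum multiple access channel [1]. Secrecy over quantum channels goes back to Devetak [2] and to Cai, Winter and Yeung [3]. The classical-quantum multiple access wiretap channel (CQ-MA-WTC) combines the two models. Its capacity region has a regularized description [4], and one-shot inner bounds are studied in [5]–[7].

A one-shot analysis meets two obstacles. The first concerns reliability. With $k$ senders there are $2^k-1$ error patterns, each with its own hypothesis test, and these tests need not commute [8]. Sen's joint typicality lemma combines them, with a decoding error of the order of the square root of the testing errors [9], [10]. More recently, Wilde bounded the error for a fixed ensemble using one binary test per pattern, and applied the bound to any fixed number of senders [11].

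The second obstacle concerns secrecy, where overlapping marginals seem to require simultaneous smoothing. Mean-zero, or telescoping, decompositions avoid this in trace distance [7], [12], [13]. In [12], the term belonging to a set $S$ of parties has coefficient $2^{|S|}$.

These multi-sender bounds are achievability statements. For one sender much finer results are available [14], [15]. Aghaee and Akhbari [6] proposed bypassing both obstacles by regarding a point-to-point quantum wiretap channel (PP-QWTC) as a dual of the CQ-MA-WTC. They supported this proposal by comparing inner bounds.

In this paper we prove a duality of this kind, with one dual channel for each nonempty set of senders. It compares the actual average performance of random codes under optimal decoding, in both directions, with absolute constants (Theorem 1). Every bound for point-to-point random codes in our three performance measures therefore transfers to many senders. We are not aware of an earlier two-sided comparison of this kind, even for two senders, or of one that is uniform in $k$.

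The uniformity in $k$ cannot be obtained from a union bound valid for every codebook. Theorem 3 shows that the classical union bound over error patterns can fail exponentially in $k$ for quantum outputs.

The proof has two ingredients.

- Lemma 1 expresses the Bures distance, up to constants, as an integral of one convex trace function. It uses the principal minors that occur in Keyl's rate function [16]. Its version for relative entropy uses a comparison found in Gao and Rouzé [17].
- Lemma 2 is a two-sided Rosenthal-type inequality for this trace function. Iterating Rosenthal inequalities is a classical method for U-statistics [18], and noncommutative versions are known [19]. The Jensen step in its proof is familiar from quantum covering arguments [20], [21]. What matters here is that the losses in successive iterations form a convergent product.

Section II gives definitions and the main lemmas. Section III describes the channel and its duals. Section IV states the results, and Section V discusses them. The proofs are in the Appendix.

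## II. PRELIMINARIES

All alphabets are finite and all Hilbert spaces are finite-dimensional. We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. For Hermitian $A$, the positive and negative parts are $A_\pm\ge0$, and $\{A>\lambda\}$ is a spectral projection. Scalars also denote multiples of the identity. Inverses of states are taken on their supports. We often use $\int_0^\infty\{\rho>\lambda\}\,d\lambda=\rho$.

**Definition 1:** *(Distances)* For states $\tau,\sigma$, let
$$B^2(\tau,\sigma)=2-2\|\sqrt\tau\sqrt\sigma\|_1,\qquad D(\tau\|\sigma)=\operatorname{Tr}\tau(\ln\tau-\ln\sigma).$$
The squared purified distance $1-\|\sqrt\tau\sqrt\sigma\|_1^2$ lies between $B^2/2$ and $B^2$.

**Definition 2:** *(One-shot mutual informations)* For a state $\rho_{UV}$, let
$$I_H^\eta(U;V)=-\log\min\{\operatorname{Tr}T(\rho_U\otimes\rho_V):0\le T\le1,\ \operatorname{Tr}T\rho_{UV}\ge1-\eta\}.$$
Let $I_{\max}^\eta(U;V)$ be the least $\ell$ such that $\rho'\le2^\ell\rho_U\otimes\rho_V$ for some state $\rho'$ within purified distance $\eta$ of $\rho_{UV}$.

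**Fact 1:** [22] $B$ is a metric and $B^2$ is jointly convex. Also, $B^2(\tau,\sigma)$ is the maximum over measurements of $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, where $p,q$ are the outcome distributions. If $\tau=A^*A$ and $\sigma=C^*C$, then $\|\sqrt\tau\sqrt\sigma\|_1=\|AC^*\|_1$. The distance $B(\tau,\sigma)$ is the minimum of $\|A-C\|_2$ over such factorizations.

**Fact 2:** [23] If $g$ is convex, then $\operatorname{Tr}g(\cdot)$ is convex and does not increase under pinching. If $g$ is increasing, so is $\operatorname{Tr}g(\cdot)$. On positive definite matrices, inversion is operator convex and operator decreasing.

**Fact 3:** [24] For $N$ equiprobable states $\rho_n$, put $\Gamma=N^{-1}\operatorname{Tr}(\sum_n\rho_n^2)^{1/2}$. The least probability of error in identifying $n$ lies between $1-\Gamma$ and $1-\Gamma^2$.

**Definition 3:** *(Trace functions)* For $t>-1$, let
$$f(t)=\frac t{1+t},\qquad \phi(t)=\frac{t^2}{1+t}=t-1+\frac1{1+t}.$$
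For Hermitian $z>-1$ and $\zeta\ge-1$, let
$$\Phi(z)=\operatorname{Tr}\phi(z),\qquad \Xi(\zeta)=\operatorname{Tr}\frac{\zeta^2}{2+\zeta}=2\Phi(\zeta/2).$$
Both are convex and nonnegative. We note that
$$0\le t-\ln(1+t)\le\phi(t).\tag{1}$$

**Definition 4:** *(Layers)* Fix a state $\sigma$ and put $\Pi_\lambda=\{\sigma>\lambda\}$ for $\lambda>0$. For a state $\tau$ supported within the support of $\sigma$, let
$$\zeta_\lambda(\tau)=\Pi_\lambda\sigma^{-1/2}(\tau-\sigma)\sigma^{-1/2}\Pi_\lambda,\qquad
\zeta'_\lambda(\tau)=(\sigma+\lambda)^{-1/2}(\tau-\sigma)(\sigma+\lambda)^{-1/2}.$$
Both are affine in $\tau$, vanish at $\tau=\sigma$, and are at least $-1$.

**Lemma 1:** *For such $\tau$ and $\sigma$,*
$$\frac12\int_0^\infty\Xi(\zeta_\lambda(\tau))\,d\lambda\le B^2(\tau,\sigma)\le6\int_0^\infty\Xi(\zeta_\lambda(\tau))\,d\lambda,\tag{2}$$
$$\frac12\int_0^\infty\Xi(\zeta'_\lambda(\tau))\,d\lambda\le D(\tau\|\sigma)\le2\int_0^\infty\Xi(\zeta'_\lambda(\tau))\,d\lambda.\tag{3}$$

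*Proof:* See Appendix A.

**Lemma 2:** *Let $0\le\gamma\le1/16$. Let $v_1,\dots,v_K$ be independent copies of a finitely valued random Hermitian matrix $v\ge-\gamma/K$. Then*
$$(1-8\gamma)\,K\,\mathbb E\Phi(v)\le\mathbb E\Phi\Big(\sum_jv_j\Big)\le\Phi(K\,\mathbb Ev)+(1-\gamma)^{-3}K\,\mathbb E\Phi(v).\tag{4}$$

**Lemma 3:** *Let $X=(X_1,\dots,X_k)$ have independent components. Let $X_i(j)$, for $i\in[k]$ and $j\in[K_i]$, be independent, with $X_i(j)$ distributed as $X_i$. For a Hermitian matrix-valued function $z$ and $S\subseteq[k]$, put $K_S=\prod_{i\in S}K_i$ and*
$$\hat z=\frac1{K_{[k]}}\sum_{j_1,\dots,j_k}z\big(X_1(j_1),\dots,X_k(j_k)\big),\qquad
\Phi_S=K_S\,\mathbb E\,\Phi\Big(\frac{\mathbb E[z(X)\mid X_S]}{K_S}\Big).$$

*(i) If $z\ge0$, then $\mathbb E\Phi(\hat z)\le\sum_{S\subseteq[k]}\Phi_S$.*

*(ii) If $z\ge-1/16$, then $\frac14\max_{S\subseteq[k]}\Phi_S\le\mathbb E\Phi(\hat z)\le\frac32\sum_{S\subseteq[k]}\Phi_S$.*

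*Proof of Lemmas 2 and 3:* See Appendix B.

## III. CHANNEL MODEL

A CQ-MA-WTC with $k$ senders is a map $x=(x_1,\dots,x_k)\mapsto\rho_x^{YZ}$. The legitimate receiver, Bob, holds $Y$, and Eve holds $Z$. Fix a product input distribution $p=p_1\times\dots\times p_k$ and let $X\sim p$. We write $\rho_{X_S}=\mathbb E[\rho_X\mid X_S]$ and $\sigma=\mathbb E\rho^Z_X$.

*Encoding:* Sender $i$ has a message $m_i\in[M_i]$ and a private junk variable $j_i\in[K_i]$. All of these are independent and uniform. Throughout, $M_i\ge2$ and $K_i\ge1$. The random codebook $\mathcal C$ consists of independent codewords $X_i(m_i,j_i)\sim p_i$, and it is known to Bob and Eve.

Put $N_i=M_iK_i$. A subscript $S$ denotes the product over $i\in S$, and $M,K,N$ denote the products over all senders. Given the message tuple $m$, Eve's state is
$$\tau_m=\frac1K\sum_j\rho^Z_{X(m,j)}.$$

*Performance:* Let $e(\mathcal C)$ be the least error probability with which Bob can decode $m$. He is not required to decode the junk. Let
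$$d(\mathcal C)=\min_\omega\frac1M\sum_mB^2(\tau_m,\omega),$$
where the minimum is over states of $Z$. We study the three averages
$$\varepsilon=\mathbb E\,e(\mathcal C),\qquad\delta=\mathbb E\,d(\mathcal C),\qquad\Delta=\mathbb E\,\frac1M\sum_mD(\tau_m\|\sigma).$$
The last is the effective secrecy measure of [25]. It is an upper bound on the expected mutual information, in nats, between the messages and $Z$.

*Dual channels:* For nonempty $S\subseteq[k]$, the $S$-dual is the PP-QWTC
$$x_S\longmapsto\sum_{x_{S^c}}p(x_{S^c})\,|x_{S^c}\rangle\langle x_{S^c}|\otimes\rho_x^{YZ},$$
in which Bob holds $X_{S^c}Y$ and Eve holds $Z$. Its single sender has $M_S$ messages, $K_S$ junk values, and $N_S$ independent codewords drawn from $\prod_{i\in S}p_i$. We denote its three averages by $\varepsilon_S,\delta_S,\Delta_S$.

## IV. MAIN RESULTS

From now on, sums and maxima over $S$ range over the nonempty subsets of $[k]$, unless stated otherwise.

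***Theorem 1:*** *(One-shot duality) For every $k$, every CQ-MA-WTC, every product input distribution, and all $M_i\ge2$ and $K_i\ge1$,*
$$10^{-4}\max_S\varepsilon_S\le\varepsilon\le10^4\sum_S\varepsilon_S,$$
$$10^{-4}\max_S\delta_S\le\delta\le10^4\sum_S\delta_S,$$
$$10^{-4}\max_S\Delta_S\le\Delta\le10^4\sum_S\Delta_S.$$

We obtain this from explicit formulas in which no codebook appears. Put
$$Q_S^\lambda=\mathbb E\big[\{\rho_X^Y>\lambda\}\mid X_{S^c}\big],\qquad \zeta_S^\lambda=\zeta_\lambda(\rho^Z_{X_S}),$$
and define
$$r_S=\int_0^\infty\mathbb E\operatorname{Tr}\frac{N_S(Q_S^\lambda)^2}{1+N_SQ_S^\lambda}\,d\lambda,\qquad
s_S=\int_0^\infty\mathbb E\operatorname{Tr}\frac{(\zeta_S^\lambda)^2}{16K_S+\zeta_S^\lambda}\,d\lambda.$$
Define $s'_S$ in the same way as $s_S$, with $\zeta'_\lambda$ in place of $\zeta_\lambda$.

***Theorem 2:*** *(Two-sided formulas) Under the assumptions of Theorem 1,*
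$$\frac1{352}\max_Sr_S\le\varepsilon\le24\sum_Sr_S,\tag{5}$$
$$\frac1{32}\max_Ss_S\le\delta\le135\sum_Ss_S,\qquad\frac18\max_Ss'_S\le\Delta\le45\sum_Ss'_S.\tag{6}$$

*Proof of Theorems 1 and 2:* See Appendix C.

*Sketch of proof:* Bob's error is comparable to the squared Bures distance between a Gram matrix and its block diagonal. Eve's leakage is comparable to the distance between a sample average and its mean. Lemma 1 turns both into integrals of $\Phi$, and Lemma 3 separates the sets $S$.

**Remark 1:** The lower bound in Theorem 1 has no analogue for the trace distance, even when $k=2$. Let the inputs $u,v$ be uniform on the signed standard basis vectors of $\mathbb R^n$, and let
$$\rho^Z_{u,v}=\frac1{2n}\begin{pmatrix}1&uv^*\\vu^*&1\end{pmatrix}.$$
If $\hat u,\hat v$ are the averages over the junk, then $\|\tau_m-\sigma\|_1=\|\hat u\|\|\hat v\|/n$. Its mean is at most $1/(n\sqrt{K_1K_2})$.

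For the $\{1,2\}$-dual the mean is $(1-o(1))/n$ as $n\to\infty$, because the sampled matrix entries occupy distinct rows and columns with probability tending to one. In trace distance, two separate senders can thus hide better than their merged dual by an unbounded factor.

***Corollary 1:*** *(One-shot achievable secrecy rate region) Let $\eta_S\in(0,1)$. Suppose that integers $M_i\ge2$ and $K_i\ge1$ satisfy, for every nonempty $S$,*
$$\log M_S+\log K_S\le I_H^{\eta_S}(X_S;YX_{S^c})-\log(1/\eta_S),$$
$$\log K_S\ge I_{\max}^{\sqrt{\eta_S}}(X_S;Z)+\log(1/\eta_S).$$
*Then $\varepsilon\le48\sum_S\eta_S$ and $\delta\le567\sum_S\eta_S$. In particular, some fixed codebook has $e(\mathcal C)+d(\mathcal C)\le615\sum_S\eta_S$.*

*Proof:* See Appendix D.

**Remark 2:** Each test and each smoothing is chosen separately. The choice $\eta_S=\eta k^{-|S|}$ gives $\sum_S\eta_S<2\eta$ for every $k$. The additive penalty in each constraint is then $|S|\log k+\log(1/\eta)$.

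*Fixed codebooks*

Now consider a fixed family of equiprobable states $\rho_m$, $m\in[q]^k$, with least error probability $P_e$. Write $m'\sim_Sm$ if the tuples differ exactly in the coordinates in $S$. The optimal binary tests for this error pattern have total error
$$e_S=q^{-k}\sum_m\min_{0\le T\le1}\Big\{\operatorname{Tr}(1-T)\rho_m+\sum_{m'\sim_Sm}\operatorname{Tr}T\rho_{m'}\Big\}.$$
For commuting states, maximum likelihood decoding gives $P_e\le\sum_Se_S$.

***Theorem 3:*** *(Exponential failure of the union bound) For every $k\ge386$ there are pure states $\rho_m$, $m\in[256]^k$, with $P_e>0$ and*
$$P_e\ge\frac1{11}\Big(\frac43\Big)^{\lfloor k/193\rfloor}\sum_Se_S.$$

*Proof:* See Appendix E.

*Sketch of proof:* An affine plane provides many vectors in a small space, such that a small correction of each vector cancels all its overlaps within any one error pattern. Tensor powers amplify the gap.

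*Asymptotic analysis*

Consider any sequence of channels, product distributions and code sizes as in Section III, indexed by $n$, with $k_n$ senders. The channels need not be memoryless. Let $F$ be one of $\varepsilon,\delta,\Delta$. By Theorem 1, whenever $F>0$,
$$\Big|\frac1n\log F-\max_S\frac1n\log F_S\Big|\le\frac{k_n+14}n.$$
If $k_n=o(n)$, the exponential decay rate of $F$ is therefore exactly that of $\max_SF_S$. If $k_n$ is bounded, then $F=\Theta(\max_SF_S)$, so subexponential factors also agree up to constants.

## V. DISCUSSION

For random codes with independent codewords, the CQ-MA-WTC reduces to its point-to-point duals. Noncommutativity costs only an absolute constant relative to the sum over sets of senders, both for reliability and for secrecy. For a fixed codebook, the corresponding cost in reliability can be exponential in the number of senders.

The lower bounds concern the random ensemble, and they are not converses for optimal codes. The sum and the maximum in Theorem 1 can differ by a factor of up to $2^k-1$. We have not optimized the constants or the base of the exponential in Theorem 3. Quantum reference systems, as in entanglement-assisted coding, are not treated here.

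## APPENDIX

### *Appendix A: (Proof of Lemma 1)*

We work on the support of $\sigma$.

*Lower bound in (2).* Put $T_\lambda=\Pi_\lambda\sigma^{-1/2}\tau\sigma^{-1/2}\Pi_\lambda$. Then
$$\int_0^\infty\operatorname{Tr}T_\lambda\,d\lambda=\int_0^\infty\operatorname{Tr}\Pi_\lambda\,d\lambda=1.\tag{7}$$
Since $(t-1)^2/(1+t)\le2(\sqrt t-1)^2$ for $t\ge0$,
$$\frac12\int\Xi(\zeta_\lambda)\,d\lambda\le\int\operatorname{Tr}(\sqrt{T_\lambda}-\Pi_\lambda)^2d\lambda=2-2\int\|\sqrt\tau\,\sigma^{-1/2}\Pi_\lambda\|_1\,d\lambda.$$
By the triangle inequality, the last integral is at least $\|\sqrt\tau\sqrt\sigma\|_1$.

*Upper bound in (2).* Put $\omega=(\tau+\sigma)/2$. For scalars $p,q\ge0$, not both zero,
$$\Big|\sqrt{\tfrac{p+q}2}-\sqrt q\Big|=\frac{|p-q|}{\sqrt{2(p+q)}+2\sqrt q}\ge\frac{|\sqrt p-\sqrt q|}{2+\sqrt2}.$$
Applying this to a measurement that attains $B(\tau,\sigma)$ gives $B^2(\tau,\sigma)\le12B^2(\omega,\sigma)$.

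Order an eigenbasis of $\sigma$ by decreasing eigenvalues $\sigma_i$. Take the Cholesky factorization $\sigma^{-1/2}\omega\sigma^{-1/2}=R^*R$, with $R$ upper triangular and $R_{ii}>0$. Fact 1 and $\ln t\le t-1$ give
$$B^2(\omega,\sigma)\le\|(R-1)\sqrt\sigma\|_2^2\le\sum_i\sigma_i\big[(R^*R)_{ii}-1-\ln R_{ii}^2\big].$$

The indices with $\sigma_i>\lambda$ form an initial segment. The corresponding block of $R^*R$ is $1+\zeta_\lambda/2$, and its determinant is the product of the corresponding $R_{ii}^2$. The last sum therefore equals
$$\int_0^\infty\operatorname{Tr}\big[\zeta_\lambda/2-\ln(1+\zeta_\lambda/2)\big]\,d\lambda.$$
By (1), this is at most $\frac12\int\Xi(\zeta_\lambda)\,d\lambda$.

*Proof of (3).* Put $\sigma_t=(1-t)\sigma+t\tau$ and $h(t)=D(\sigma_t\|\sigma)$. Then $h(0)=h'(0)=0$, and for $0\le t<1$,
$$h''(t)=\int_0^\infty\operatorname{Tr}\Big[\big((\tau-\sigma)(\sigma_t+\lambda)^{-1}\big)^2\Big]d\lambda=\int_0^\infty\operatorname{Tr}\frac{(\zeta'_\lambda)^2}{(1+t\zeta'_\lambda)^2}\,d\lambda.$$
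Integrating in $t$ gives $h'(1/2)=\int\Xi(\zeta'_\lambda)\,d\lambda$. Convexity gives $h(1)\ge h'(1/2)/2$.

As a function of $\sigma_t$, the first integral is decreasing and homogeneous of degree $-1$. Since $\sigma_t\ge(1-t)\sigma_{t/2}$, we obtain $(1-t)h''(t)\le h''(t/2)$. Hence
$$h(1)=\int_0^1(1-t)h''(t)\,dt\le2h'(1/2).\qquad\blacksquare$$

### *Appendix B: (Proof of Lemmas 2 and 3)*

Put $V=\sum_jv_j$, $\bar v=\mathbb Ev$, $\eta=\gamma/K$ and $c=(1-\gamma)^{-1}$. Write $\alpha=\mathbb E\Phi(V)$ and $\beta=K\,\mathbb E\Phi(v)$.

*Upper bound in (4).* Let $n$ be the dimension and put $C=1+(K-1)\bar v$. Symmetry, the inequality $v_1+\eta\ge0$, and operator convexity of inversion give
$$\begin{aligned}
n-(1-\gamma)\,\mathbb E\operatorname{Tr}(1+V)^{-1}
&=K\,\mathbb E\operatorname{Tr}(v_1+\eta)(1+V)^{-1}\\
&\ge K\,\mathbb E\operatorname{Tr}(v+\eta)(C+v)^{-1}\\
&=Kn-K\operatorname{Tr}\big[(C-\eta)\,\mathbb E(C+v)^{-1}\big].
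\end{aligned}$$
Equality holds if every $v_j$ is replaced by $\bar v$. Subtract the two relations and use $\phi(t)=t-1+(1+t)^{-1}$. This gives
$$(1-\gamma)\big[\alpha-\Phi(K\bar v)\big]\le K\operatorname{Tr}(C-\eta)\big[\mathbb E(C+v)^{-1}-(C+\bar v)^{-1}\big].$$

The bracket on the right is positive semidefinite, so we may drop $\eta$. With $y=C^{-1/2}vC^{-1/2}$, the resulting expression is
$$K\big[\mathbb E\Phi(y)-\Phi(\mathbb Ey)\big]\le K\,\mathbb E\operatorname{Tr}C^{-1}v(C+v)^{-1}v.$$
We have $C\ge1-\gamma$. Also
$$C+v-(1-\gamma)(1+v)=(K-1)\bar v+\gamma+\gamma v\ge\eta-\gamma\eta\ge0.$$
Thus $\operatorname{Tr}C^{-1}v(C+v)^{-1}v\le c^2\Phi(v)$, and $\alpha\le\Phi(K\bar v)+c^3\beta$.

*Lower bound in (4).* We first note that Hermitian matrices $p,q\ge-b$, with $b\ge0$, satisfy
$$\operatorname{Tr}pq\ge-b\|p-q\|_1.\tag{8}$$
Indeed, $\|q_--p_-\|_\infty\le b$, and
$$-\operatorname{Tr}pq\le\operatorname{Tr}\big[p_+q_-+q_+p_-+(p_--q_-)^2\big]=\operatorname{Tr}(p-q)(q_--p_-).$$

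The case $K=1$ of (4) is trivial, so let $K\ge2$. Take $v=v_1$, $W=V-v$ and $\alpha'=\mathbb E\Phi(W)$. Convexity gives $\Phi((K-1)\bar v)\le\Phi(K\bar v)\le\alpha$. The upper bound, applied to $K-1$ summands, then gives
$$\alpha'\le\alpha+c^3\beta.\tag{9}$$

By symmetry and the second-order resolvent identity,
$$\alpha-\beta=K\,\mathbb E\operatorname{Tr}v\big[(1+v)^{-1}-(1+v+W)^{-1}\big]=K\,\mathbb E\operatorname{Tr}u\,[f(W)+H],\tag{10}$$
where
$$u=v(1+v)^{-2},\qquad H=W\big[(1+W)^{-1}-(1+W+v)^{-1}\big]W.$$

We bound the two terms in (10) separately. Since $(1-\eta)^2\ge1-\gamma$, we have $-c\eta\le u\le1/4$. Since $v\ge-\eta$ and $1+W-\eta\ge1-\gamma$, we have $-c\eta\,\phi(W)\le H\le\phi(W)$. Splitting $u=u_+-u_-$ yields
$$K\,\mathbb E\operatorname{Tr}uH\ge-\tfrac54c\gamma\alpha'.\tag{11}$$

Next put $p=\mathbb Ef(W)$ and $q=(K-1)\mathbb Eu$. Both are at least $-c(K-1)\eta$. Moreover,
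$$p-q=(K-1)\,\mathbb E(v-u)-\mathbb E\phi(W),\qquad0\le v-u\le(1+c)\phi(v).$$
Hence $\|p-q\|_1\le\alpha'+(1+c)\beta$. Independence and (8) give
$$K\,\mathbb E\operatorname{Tr}uf(W)=\frac K{K-1}\operatorname{Tr}pq\ge-c\gamma\big[\alpha'+(1+c)\beta\big].\tag{12}$$

Combining (9)–(12) with $c\le16/15$, we get
$$\beta-\alpha\le c\gamma\Big[\tfrac94\alpha+\big(\tfrac94c^3+1+c\big)\beta\Big]\le2.4\gamma\alpha+5.2\gamma\beta.$$
If $\alpha\le\beta$, this gives $\alpha\ge(1-8\gamma)\beta$. Otherwise there is nothing to prove. $\blacksquare$

*Proof of Lemma 3.* For $0\le\gamma\le1/16$, define
$$a(\gamma)=\prod_{j\ge0}(1-8\gamma2^{-j}),\qquad b(\gamma)=\prod_{j\ge0}(1-\gamma2^{-j})^{-3}.$$
We show by induction on $k$ that $z\ge-\gamma$ implies
$$a(\gamma)\,\Phi_T\le\mathbb E\Phi(\hat z)\le b(\gamma)\sum_{S\subseteq[k]}\Phi_S\qquad\text{for every }T\subseteq[k].\tag{13}$$
This is clear for $k=0$.

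Let $y(x_k)$ be the average of $z(\cdot,x_k)$ over the samples of the first $k-1$ coordinates, and let $\bar y=\sum_{x_k}\Pr(X_k=x_k)\,y(x_k)$. With $X_k$ independent of those samples, set
$$F_0=\mathbb E\Phi(\bar y),\qquad F_1=K_k\,\mathbb E\Phi\big(y(X_k)/K_k\big).$$
The induction hypothesis compares $F_0$ with the terms $\Phi_S$ having $k\notin S$, with parameter $\gamma$. Applied for each value of $X_k$ and then averaged, it compares $F_1$ with the terms having $k\in S$. If $K_k\ge2$, the second comparison has parameter $\gamma/2$, since $z/K_k\ge-\gamma/2$.

Jensen's inequality gives $\mathbb E\Phi(\hat z)\ge F_0$. If $K_k=1$, then $\mathbb E\Phi(\hat z)=F_1$, and (13) follows. If $K_k\ge2$, we apply Lemma 2 conditionally on the samples of the first $k-1$ coordinates:
$$(1-8\gamma)F_1\le\mathbb E\Phi(\hat z)\le F_0+(1-\gamma)^{-3}F_1.$$
Now (13) follows from $a(\gamma)=(1-8\gamma)a(\gamma/2)$ and $b(\gamma)=(1-\gamma)^{-3}b(\gamma/2)$.

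Finally, $b(0)=1$. The inequality $\prod(1-t_j)\ge1-\sum t_j$ gives $b(1/16)\le(7/8)^{-3}<3/2$ and $a(1/16)=\frac12\prod_{j\ge2}(1-2^{-j})\ge1/4$. $\blacksquare$

### *Appendix C: (Proof of Theorems 1 and 2)*

*Step 1: Decoding error as a Bures distance.* Index codeword tuples by $n\in\prod_i[N_i]$, and let $\rho_n$ be Bob's state. Let $\Psi$ be the block row with entries $\sqrt{\rho_n/N}$. Define the states
$$G=\Psi^*\Psi,\qquad G^\circ=\bigoplus_n\rho_n/N.$$
The support of $G$ lies within that of $G^\circ$. We claim that
$$\varepsilon\le\mathbb EB^2(G,G^\circ)\le4\varepsilon.\tag{14}$$

By Fact 1, $B^2(G,G^\circ)=2-2\Gamma$, with $\Gamma$ as in Fact 3. So Bob can decode all of $n$ with error at most $1-\Gamma^2\le B^2(G,G^\circ)$. This proves the first inequality.

For the second we use random phases, in the spirit of the quantum Goldreich–Levin theorem [26]. For each $i$, independently choose a uniformly random map $b_i:[N_i]\to[M_i]$ with all fibres of size $K_i$, and regard $b_i(n_i)$ as the message. Let $e(\mathcal C,b)$ be the resulting optimal error. The codewords of each sender are exchangeable, so $\mathbb E\,e(\mathcal C,b)=\varepsilon$.

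Independently choose $\xi_i\in\{0,1\}$ with $\Pr(\xi_i=0)=1/N_i$. Put
$$u(m)=\prod_i\exp\big(2\pi\sqrt{-1}\,\xi_im_i/M_i\big),\qquad U=\bigoplus_nu(b(n)).$$
When $\xi_i=1$, the $N_i$ phases of sender $i$ sum to zero. For $n_i\ne n_i'$, the correlation of the two phases is therefore
$$\frac1{N_i}+\Big(1-\frac1{N_i}\Big)\frac{-1}{N_i-1}=0.$$
Hence $\mathbb E_{b,\xi}\,U^*GU=G^\circ$.

Let $\{\Lambda_m\}$ be an optimal decoder for $(\mathcal C,b)$. Testing against the contraction $\sum_m\overline{u(m)}\Lambda_m$ gives
$$\|\Psi U\Psi^*\|_1=\Big\|\frac1N\sum_nu(b(n))\rho_n\Big\|_1\ge1-2e(\mathcal C,b).$$
By Fact 1, $B^2(G,U^*GU)\le4e(\mathcal C,b)$. Convexity of $B^2$ completes the proof of (14).

*Step 2: Upper bound in (5).* Fix $\lambda>0$ and put $P_n=\{\rho_n>\lambda\}$. For a set $A$ of tuples, let $\Sigma_A=\sum_{n\in A}P_n$. Let $G_A$ be the block matrix $[P_nP_{n'}]_{n,n'\in A}$ on $\bigoplus_{n\in A}\operatorname{ran}P_n$. Its dimension and trace both equal $d_A=\operatorname{Tr}\Sigma_A$, and it has the same nonzero eigenvalues as $\Sigma_A$.

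Put $h_\lambda(A)=\Xi(G_A-1)$, and write $h_\lambda$ when $A$ contains all tuples. For that choice of $A$, the matrix $G_A-1$ is the layer of $G$ relative to $G^\circ$ at level $\lambda/N$. So (2) and (14) give
$$\frac1{8N}\int_0^\infty\mathbb Eh_\lambda\,d\lambda\le\varepsilon\le\frac6N\int_0^\infty\mathbb Eh_\lambda\,d\lambda.\tag{15}$$

Since $(t-1)^2/(1+t)=4\phi(t)-3t+1$ and $\phi(1)=1/2$,
$$h_\lambda=4\Big[\Phi\Big(\sum_nP_n\Big)-\sum_n\Phi(P_n)\Big].$$
Apply Lemma 3(i) to $z(x)=N\{\rho^Y_x>\lambda\}$, with sample sizes $N_i$. The term indexed by $[k]$ is exactly $\mathbb E\sum_n\Phi(P_n)$, so it cancels. Indexing the other terms by their complements, we get
$$\mathbb Eh_\lambda\le4\sum_SN_{S^c}\,\mathbb E\Phi(N_SQ_S^\lambda).$$
Since $r_S=N_S^{-1}\int\mathbb E\Phi(N_SQ_S^\lambda)\,d\lambda$, inequality (15) gives $\varepsilon\le24\sum_Sr_S$.

*Step 3: Lower bound in (5).* By pinching, $h_\lambda(\cdot)$ is superadditive on disjoint sets. It is nonnegative, hence also monotone. Let $A$ be the set of tuples with a prescribed value of $n_{S^c}$. Then
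$$\mathbb Eh_\lambda\ge N_{S^c}\,\mathbb Eh_\lambda(A).\tag{16}$$
Condition on the prescribed codewords $X_{S^c}$. The expectations in (17) and (18) are conditional on them.

Choose $i\in S$ and two disjoint subsets of $[N_i]$, each of size $\lfloor N_i/2\rfloor\ge N_i/3$. Restricting $n_i$ to these subsets defines $A_1,A_2\subset A$. Put $w_j=f(\Sigma_{A_j})$. For any set $A'$ of tuples, (1) shows that
$$g(A'):=d_{A'}\ln2-\ln\det(1+\Sigma_{A'})=\operatorname{Tr}\Big[\frac{G_{A'}-1}2-\ln\frac{1+G_{A'}}2\Big]$$
lies between $0$ and $h_\lambda(A')/2$. We also have
$$1+\Sigma_{A_1}+\Sigma_{A_2}=(1+\Sigma_{A_1})(1-w_1w_2)(1+\Sigma_{A_2}),$$
and the eigenvalues of $w_1w_2$ lie in $[0,1)$. Therefore
$$\tfrac12h_\lambda(A)\ge g(A_1\cup A_2)=g(A_1)+g(A_2)-\ln\det(1-w_1w_2)\ge\operatorname{Tr}w_1w_2.$$
Given the codebooks of all senders other than $i$, the matrices $w_1,w_2$ are independent and identically distributed. Jensen's inequality then gives
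$$\operatorname{Tr}(\mathbb Ew_1)^2\le\tfrac12\mathbb Eh_\lambda(A).\tag{17}$$

Let $\psi(t)=t(t-2)_+/(1+t)$. For $t\ge0$ we have $t\le3f(t)+\psi(t)$ and $\psi(t)\le(t-1)^2/(1+t)$. Consequently
$$N_SQ_S^\lambda\le3\,\mathbb E\Sigma_{A_1}\le9\,\mathbb Ew_1+3\,\mathbb E\psi(\Sigma_{A_1}),\qquad\operatorname{Tr}\psi(\Sigma_{A_1})\le h_\lambda(A).$$
On $[0,\infty)$ we have $0\le\phi'\le1$ and $\phi(t)\le t^2$. So $\Phi$ is increasing on positive matrices, and $\Phi(C+C')\le\operatorname{Tr}C^2+\operatorname{Tr}C'$ for $C,C'\ge0$. With (17), this gives
$$\Phi(N_SQ_S^\lambda)\le\big(\tfrac{81}2+3\big)\mathbb Eh_\lambda(A)\le44\,\mathbb Eh_\lambda(A).\tag{18}$$
Average over $X_{S^c}$ and integrate over $\lambda$. By (15) and (16), $r_S\le352\varepsilon$.

*Step 4: Secrecy.* All $\tau_m$ have the same distribution. We claim that
$$\delta\le\mathbb EB^2(\tau_m,\sigma)\le4\delta.\tag{19}$$
For the first inequality take $\omega=\sigma$. For the second, obtain $m^+$ from $m$ by shifting every coordinate cyclically by one. Since all $M_i\ge2$, the state $\tau_{m^+}$ is independent of $\tau_m$, and its mean is $\sigma$. Convexity gives $\mathbb EB^2(\tau_m,\sigma)\le\mathbb EB^2(\tau_m,\tau_{m^+})$. For every $\omega$,
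$$B^2(\tau_m,\tau_{m^+})\le2B^2(\tau_m,\omega)+2B^2(\tau_{m^+},\omega).$$
Averaging over $m$ and minimizing over $\omega$ proves (19).

Apply Lemma 3(ii) to $z(x)=\zeta_\lambda(\rho_x^Z)/16$, on the support of $p$. Here $\hat z=\zeta_\lambda(\tau_m)/16$, $\Phi_\emptyset=0$ and $16\int\Phi_S\,d\lambda=s_S$. For $\zeta\ge-1$ we have
$$16\,\Phi(\zeta/16)\le\Xi(\zeta)\le15\cdot16\,\Phi(\zeta/16).$$
It follows that
$$\frac14\max_Ss_S\le\int_0^\infty\mathbb E\,\Xi(\zeta_\lambda(\tau_m))\,d\lambda\le\frac{45}2\sum_Ss_S.$$
Together with (2) and (19), this proves the bounds on $\delta$. The same display holds for $\zeta'_\lambda$ and $s'_S$, and (3) then proves the bounds on $\Delta$. This completes Theorem 2.

*Step 5: The duals.* Apply Theorem 2 with one sender to the $S$-dual. Eve's states are $\rho^Z_{x_S}$, so the two secrecy integrals are $s_S$ and $s'_S$. Bob's states have blocks $p(x_{S^c})\rho^Y_x$. Rescaling $\lambda$ by $p(x_{S^c})$ in each block shows that the reliability integral is $r_S$. Thus
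$$\frac{r_S}{352}\le\varepsilon_S\le24r_S,\qquad\frac{s_S}{32}\le\delta_S\le135s_S,\qquad\frac{s'_S}8\le\Delta_S\le45s'_S.$$
Each of $24\cdot352$, $135\cdot32$ and $45\cdot8$ is less than $10^4$. Combining these bounds with (5) and (6) proves Theorem 1. $\blacksquare$

### *Appendix D: (Proof of Corollary 1)*

Fix $S$ and write $\eta=\eta_S$.

*Reliability.* For $\Sigma\ge0$ and any vector $v$, completing the square gives
$$\langle v,f(\Sigma)v\rangle=\min_y\big\{\|v-y\|^2+\langle y,\Sigma y\rangle\big\}.\tag{20}$$
Let $P$ be a projection and $0\le T\le1$. Take $y=Tv$ and sum over an orthonormal basis of the range of $P$. Since $(1-T)^2\le1-T$ and $TPT\le T$,
$$\operatorname{Tr}Pf(\Sigma)\le\operatorname{Tr}(1-T)P+\operatorname{Tr}T\Sigma.$$

We have $r_S=\int\mathbb E\operatorname{Tr}\{\rho^Y_X>\lambda\}f(N_SQ_S^\lambda)\,d\lambda$. An optimal test for $I_H^\eta(X_S;YX_{S^c})$ can be taken block diagonal in $x$, with blocks $T_x$. Integrating the last inequality gives
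$$r_S\le\mathbb E\operatorname{Tr}(1-T_X)\rho^Y_X+N_S\,\mathbb E\operatorname{Tr}T_X\rho^Y_{X_{S^c}}\le2\eta.$$

*Secrecy.* Let $\rho'$ attain $\ell=I_{\max}^{\sqrt\eta}(X_S;Z)\ge0$. By Fact 1, we can write $\rho_{X_SZ}=A^*A$ and $\rho'=C^*C$ with $\|A-C\|_2^2\le2\eta$. Then
$$\rho_{X_SZ}\le2\rho'+2(A-C)^*(A-C).$$
Put $c=2^{\ell+1}$. Taking diagonal blocks gives operators $J_{x_S}\ge0$ with
$$\rho^Z_{x_S}\le c\sigma+J_{x_S},\qquad\mathbb E\operatorname{Tr}J_{X_S}\le4\eta.$$

Define $T_\lambda$ as in Appendix A, with $\tau=\rho^Z_{x_S}$. The last operator inequality gives
$$\int_0^\infty\operatorname{Tr}(T_\lambda-c\Pi_\lambda)_+\,d\lambda\le\int_0^\infty\operatorname{Tr}\Pi_\lambda\sigma^{-1/2}J_{x_S}\sigma^{-1/2}\,d\lambda\le\operatorname{Tr}J_{x_S}.$$
For $t\ge0$,
$$\frac{(t-1)^2}{16K_S+t-1}\le(t-c)_++\frac{ct+1}{15K_S}.$$
This is immediate for $t\le c$, and beyond $c$ the left side has slope at most one. Applying it on the range of $\Pi_\lambda$ and using (7), we obtain
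$$s_S\le4\eta+\frac{c+1}{15K_S}\le4.2\eta.$$

Theorem 2 now gives the bounds on $\varepsilon$ and $\delta$. Some codebook has $e(\mathcal C)+d(\mathcal C)$ at most its mean. $\blacksquare$

### *Appendix E: (Proof of Theorem 3)*

*The basic configuration.* The affine plane $\Omega=\mathbb F_{256}^2$ has 257 parallel classes, each containing 256 lines. Assign 193 classes to 193 senders. A point determines a message tuple by listing the line through it in each assigned class. This map is injective.

Call the other 64 classes *free*. In a space with an orthonormal basis indexed by the free lines, put
$$v_a=\frac18\sum_{\text{free lines }\ell\ni a}|\ell\rangle,\qquad a\in\Omega.$$
Call two distinct points adjacent if the line through them is free. Adjacent points differ in all 193 coordinates, and their vectors have inner product $1/64$. All other pairs of distinct points agree in one coordinate and have orthogonal vectors.

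The Gram matrix $G_0$ of these vectors is $\frac1{64}$ times the sum, over the free classes, of the indicator matrices of "lying on the same line of this class". For each class, the mean-zero functions that are constant on its lines form a space of dimension 255. The indicator matrix of that class acts on this space as $256$, and those of the other classes act as zero. So $G_0$ has eigenvalue $4$ with multiplicity at least $64\cdot255$.

Fix $a$. It has $64\cdot255$ neighbours, and each is adjacent to $254+63\cdot62=4160$ of the others. Let $V$ have the vectors of these neighbours as its columns. With $\mathbf 1$ the all-ones vector,
$$V^*V\mathbf 1=\Big(1+\frac{4160}{64}\Big)\mathbf 1=66\cdot\mathbf 1,\qquad V^*v_a=\frac{\mathbf 1}{64}.$$
Hence
$$\theta:=\langle v_a,(VV^*)^{1/2}v_a\rangle=\frac{255}{64\sqrt{66}}<0.491.\tag{21}$$

*Amplification.* Let $L=\lfloor k/193\rfloor\ge2$ and $t=4^{1-L}$. Embed $\Omega^L$ in $[256]^k$ using $L$ disjoint groups of senders, and give any remaining senders a fixed message. For $m=(a_1,\dots,a_L)\in\Omega^L$, put
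$$v_m=v_{a_1}\otimes\dots\otimes v_{a_L},\qquad\psi_m=\sqrt{1-t}\,|m\rangle\oplus\sqrt t\,v_m,$$
where the $|m\rangle$ are orthonormal. Give each tuple outside $\Omega^L$ a unit vector $\psi_m$ in a new orthogonal direction. Let $\rho_m=|\psi_m\rangle\langle\psi_m|$.

The Gram matrix $G$ of the $\psi_m$ contains the diagonal block $(1-t)+tG_0^{\otimes L}$ as a direct summand. It therefore has at least $(64\cdot255)^L$ eigenvalues that are at least $4$. For pure states, Fact 3 gives
$$256^kP_e\ge256^k-\operatorname{Tr}\sqrt G=\tfrac12\operatorname{Tr}(\sqrt G-1)^2\ge\tfrac12(64\cdot255)^L.\tag{22}$$

*The binary tests.* Tuples outside $\Omega^L$ contribute nothing to $e_S$. For $m\in\Omega^L$ and any $S\subseteq[k]$, put
$$\Sigma_{m,S}=\sum_{m'\in\Omega^L,\ m'\sim_Sm}v_{m'}v_{m'}^*.$$
For nonempty $S$, let $T$ project onto the vector $\sqrt{1-t}\,|m\rangle\oplus\sqrt t\,y$, whose squared norm is at least $1-t$. The two errors of $T$ sum to at most
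$$t\|v_m-y\|^2+\frac{t^2}{1-t}\langle y,\Sigma_{m,S}\,y\rangle.$$
By (20), $f(u)\le\sqrt u/2$ and $t\le1/4$, a suitable $y$ makes this at most
$$\frac t{1-t}\langle v_m,f(t\Sigma_{m,S})v_m\rangle\le\tfrac23t^{3/2}\langle v_m,\Sigma_{m,S}^{1/2}v_m\rangle.$$

The operator $\Sigma_{m,S}$ vanishes if $S$ contains a sender outside the $L$ groups. Otherwise it is a tensor product over the groups, and the last inner product factorizes. A group contributes:

- $1$ if it is disjoint from $S$;
- $\theta$ if it is contained in $S$, by (21);
- $0$ otherwise, by orthogonality.

Summing over $S$ and over the $256^{2L}$ tuples in $\Omega^L$ gives
$$256^k\sum_Se_S\le\tfrac23\,8^{1-L}\,256^{2L}(1+\theta)^L\le\tfrac{16}3(8192\cdot1.491)^L.\tag{23}$$
Finally, $64\cdot255/(8192\cdot1.491)>4/3$ and $3/32>1/11$. Comparing (22) with (23) proves the theorem. $\blacksquare$
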